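# Exact APS with Logarithmically Many Copies under Submodular Valuations with Bounded Integer Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Any Price Share (APS) for indivisible goods under monotone submodular valuations. Kulkarni, Kulkarni and Mehta showed that when all marginals lie in $\{0,1\}$, the APS equals the maximin share (MMS), and every agent can receive it. One more marginal value destroys this guarantee. We ask how quickly it deteriorates: if the marginals lie in $\{0,1,\dots,k\}$, how many copies of each good are needed to give every agent her full APS?

We prove that $O(\log k)$ copies suffice, for arbitrary entitlements and for any numbers of agents and goods. We also prove that $\Omega(\log k/(\log\log k)^2)$ copies can be necessary, even for the MMS of equally entitled agents with coverage valuations. The answer is therefore $(\log k)^{1-o(1)}$. The upper bound follows from a rounding theorem for covering an integer polymatroid with independent sets of a matroid, whose loss depends on neither rank. Its proof is topological and does not give an efficient algorithm.

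## 1 Introduction

A share-based fairness notion assigns each agent a target value that depends only on her own valuation and entitlement. The maximin share (MMS) is the value she can secure by splitting the goods into $n$ bundles and taking the worst one. The Any Price Share (APS) of Babaioff, Ezra and Feige [BEF21] is a fractional relaxation of it, and is defined for unequal entitlements as well. In general, neither target can be met for all agents at once.

Submodular valuations with binary marginals are an exception. For these, MMS allocations exist [BV21]. Kulkarni, Kulkarni and Mehta [KKM23] proved that the APS equals the MMS, so APS allocations exist too. They also examined the next class, with marginals in $\{0,\frac12,1\}$, and found that computing the MMS becomes NP-hard. Exact allocations can fail to exist in that class [GHS+18].

After scaling, these two classes are the first members of a hierarchy: submodular valuations with marginals in $\{0,1,\dots,k\}$. We measure how far the $k$-th class is from the binary one by keeping the exact shares and allowing goods to be copied, as in [ABE+25, BRS25]. Let $\chi(k)$ be the least $c$ such that, in every instance of the $k$-th class, all agents can receive their APS with no good going to more than $c$ agents. Thus $\chi(1)=1$.

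*Question: How fast does $\chi(k)$ grow with the number of marginal values?*

Two upper bounds are available from existing methods. For the MMS and arbitrary monotone valuations on $m$ goods, $O(\log m/\log\log m)$ copies suffice [ABE+25], but this says nothing about $\chi(k)$ because $m$ is unbounded. A standard matroid argument, which extracts one unit of value from each copy, gives $\chi(k)\le k$. We improve the latter bound exponentially and show that the result is nearly tight.

The main difficulty is exactness. Random sampling leaves only a small fraction of the total demand unmet. In a large instance, however, that demand can be concentrated on a few goods. For explicit covering constraints one would use the local lemma, but a general submodular function comes with no sparse dependency graph. We instead put prices on the goods, choose a greedy response to every price vector, and apply a fixed point theorem. A dimension argument bounds the loss at prices where the greedy response is ambiguous.

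Our results are as follows. Logarithms are to base two.

- For submodular valuations with marginals in $\{0,\dots,k\}$ and arbitrary entitlements, $\chi(k)\le\min\{k,\ 256\lceil\log k\rceil+1\}$ (Theorem 3.1).
- More generally, suppose a random spanning set of an integer polymatroid with singleton values at most $k$ has its marginal probabilities in a matroid polytope. Then some spanning set is a union of $O(\log k)$ independent sets of that matroid (Theorem 3.2).
- For $k\ge16$, $\chi(k)\ge \log k/(8(\log\log k)^2)$. This holds even for the MMS, equal entitlements and coverage valuations (Theorem 4.1).
- For ternary marginals, $\chi(2)=2$ (Proposition 5.1).

### 1.1 Further Related Work

**Shares with copies.** Barman, Rammohan and Sethia [BRS25] meet every MMS with $O(\log m)$ copies of each good for monotone valuations, and with two copies for additive valuations. Akrami et al. [ABE+25] obtain $O(\log m/\log\log m)$ and prove it tight for XOS valuations. For submodular valuations, they show that $n-1$ extra copies *in total* may be needed. Theorem 4.1 shows that their per-good bound is already tight, up to a constant factor, for coverage valuations. Farhat [Far26] shows that no constant total number of copies suffices for additive valuations.

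**Covering and packing in polymatroids.** Wolsey's greedy algorithm loses a factor $1+\ln k$ for submodular cover with a single cost function [Wol82]. Our problem has a separate capacity for every good. Călinescu, Chekuri and Vondrák [CCV09] pack disjoint spanning sets of a polymatroid with a loss logarithmic in its total rank. Packing with guarantees in terms of $k$ is studied for hypergraphs in [FKK03] and for polymatroids in [ACP26]. These packing problems involve one function, and so correspond to identical valuations. For explicit integer programs, bounds logarithmic in the column sparsity come from the local lemma [Sri06].

**Techniques.** Charging the rounding loss to the dimension of the constraint space is the idea of Beck and Fiala [BF81]. Labelling small cells greedily, each against a bounded number of earlier neighbours, is the method of Aharoni and Haxell [AH00]. Our covering lemma combines their degeneracy property with covers of the type introduced by Ostrand [Ost65]. The greedy rule uses decreasing thresholds, as in [BV14].

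## 2 Notation and Preliminaries

**Model.** There are agents $[n]$ and goods $[m]$. Agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$, and an entitlement $b_i>0$. The entitlements sum to one.

**Allocations.** A *multi-allocation* is a tuple $(A_1,\dots,A_n)$ of subsets of $[m]$, not necessarily disjoint. Its *multiplicity* is the largest number of bundles containing a common good. Shares always refer to the original set of goods.

### 2.1 Fairness Notions

**Any Price Share.** We use the dual definition from [BEF21]. The value $\mathsf{APS}_i$ is the largest $z$ for which some random bundle $T_i$ always satisfies $v_i(T_i)\ge z$ and contains each good with probability at most $b_i$. An *APS multi-allocation* has $v_i(A_i)\ge\mathsf{APS}_i$ for all $i$.

**Maximin Share.** For equal entitlements, $\mathsf{MMS}_i$ is the maximum, over partitions of $[m]$ into $n$ bundles, of the least bundle value. Choosing a uniformly random bundle of an optimal partition shows that $\mathsf{APS}_i\ge\mathsf{MMS}_i$.

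### 2.2 Valuation Functions

Write $F(A\mid B)=F(A\cup B)-F(B)$. A *polymatroid function* is a monotone submodular function $F$ with $F(\emptyset)=0$. It has marginals in $\{0,\dots,k\}$ exactly when it is integer valued and $F(\{e\})\le k$ for all $e$. Throughout, $k$ is a positive integer.

In a *coverage valuation*, each good covers a subset of a finite universe, and a bundle is worth the number of elements it covers. Coverage valuations are polymatroid functions.

For $x\in\mathbb R_+^V$, write $\{x>\tau\}=\{e:x_e>\tau\}$ and $x(A)=\sum_{e\in A}x_e$. The *Lovász extension* of a set function $h$ with $h(\emptyset)=0$ is
$$\widehat h(x)=\int_0^\infty h(\{x>\tau\})\,d\tau .$$
It is convex if $h$ is submodular, and concave if $h$ is supermodular [Lov83].

### 2.3 Matroid Preliminaries

A *flat* of a matroid is a set equal to its span. We use two theorems of Edmonds; see [Sch03].

**Induced matroid.** If $g$ is an integer polymatroid function, then $A\mapsto\min_{Y\subseteq A}\{g(Y)+|A\setminus Y|\}$ is the rank function of a matroid. Every independent set $I$ of this matroid satisfies $g(I)\ge|I|$.

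**Matroid intersection.** For two matroids on $V$ with rank functions $r_1,r_2$, the largest common independent set has size $\min_{A\subseteq V}\{r_1(A)+r_2(V\setminus A)\}$.

### 2.4 Topological Preliminaries

**Ky Fan's inequality** [Fan72]. Let $\Delta\subseteq\mathbb R^V$ be nonempty, compact and convex. Let $\Psi(w,u)$ be a real function on $\Delta\times\Delta$ that is lower semicontinuous in $w$ and concave in $u$. If $\Psi(w,w)\le0$ for all $w$, then some $w^*$ satisfies $\Psi(w^*,u)\le0$ for all $u$.

**Lebesgue numbers.** Every finite family of compact sets in $\mathbb R^V$ has a *Lebesgue number* $\lambda>0$: any members that all meet one set of diameter at most $\lambda$ have a common point. This follows from compactness, applied to each subfamily with empty intersection.

## 3 Submodular Valuations with Bounded Integer Marginals

This section proves Theorem 3.1, which we derive from Theorem 3.2.

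**Theorem 3.1.** *Suppose every agent has a submodular valuation with marginals in $\{0,\dots,k\}$. For any entitlements, there is an APS multi-allocation of multiplicity at most $\min\{k,\ 256\lceil\log k\rceil+1\}$.*

**Theorem 3.2.** *Let $f$ be an integer polymatroid function on a finite set $V$, with $f(\{e\})\le k$ for all $e$. Let $\mathcal N$ be a matroid on $V$ with rank function $r$. Suppose a random set $T\subseteq V$ always satisfies $f(T)=f(V)$, and*
$$\mathbb E\,|T\cap G|\le r(G)\qquad\text{for all }G\subseteq V. \tag{1}$$
*Then some set $S$ with $f(S)=f(V)$ is a union of at most $\min\{k,\ 256\lceil\log k\rceil+1\}$ independent sets of $\mathcal N$.*

**Proof Idea.** In the application, $V$ consists of agent–good pairs, and an independent set uses each good at most once. We build $S$ in rounds and track its *load*, a measure of how much unmet demand depends on each good. The initial load is $k$. At load one, matroid intersection finishes the allocation. This is the situation of the binary case in [KKM23].

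The main step halves the load using $256$ independent sets. For any fixed price vector, a greedy choice reduces the priced demand by a constant factor. Ky Fan's inequality would turn these choices into one that works for all prices, provided they depend semicontinuously on the prices. We arrange this by making the greedy choices on small cells of the price space.

A choice must respect the choices on neighbouring cells, including those inactive at the current price. Their number is bounded by a dimension. We let the large greedy steps depend only on the largest prices, so the relevant dimension is small precisely when the potential loss is large.

### 3.1 Loads

Fix the data of Theorem 3.2, and put $Z=f(V)$ and $p_e=\Pr[e\in T]$. By (1), loops of $\mathcal N$ never belong to $T$, so we delete them. We may assume $V\neq\emptyset$.

For $S,G\subseteq V$, define
$$\rho_S(G)=Z-\mathbb E\,f\big(S\cup(T\setminus G)\big).$$
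As a function of $G$, this is monotone and supermodular, and $\rho_S(\emptyset)=0$. It is nonincreasing in $S$. We say that $S$ *has load at most $K$* if $\rho_S(G)\le K\,r(G)$ for all $G$.

Removing an element costs at most $k$, so (1) shows that $\emptyset$ has load at most $k$.

**Lemma 3.3.** *If $S$ has load at most $K$ for a positive integer $K$, then $f(S\cup D)=Z$ for some union $D$ of $K$ independent sets.*

*Proof.* Let $V'=V\times[K]$, and let $r'$ be the rank function of the direct sum of $K$ copies of $\mathcal N$. For $Y\subseteq V'$, let $Y^\circ$ be its projection to $V$, and put $g(Y)=f(Y^\circ\mid S)$.

Fix $Y$ and let $G=V\setminus Y^\circ$. Then $V'\setminus Y\supseteq G\times[K]$ and $f(S\cup Y^\circ)\ge Z-\rho_S(G)$. Therefore
$$g(Y)+r'(V'\setminus Y)\ \ge\ Z-f(S)-\rho_S(G)+K\,r(G)\ \ge\ Z-f(S).$$
For $Y\subseteq A$ we also have $|A\setminus Y|+r'(V'\setminus A)\ge r'(V'\setminus Y)$. Hence the direct sum and the matroid induced by $g$ have a common independent set $I$ of size at least $Z-f(S)$. It satisfies $g(I)\ge Z-f(S)$. Take $D=I^\circ$. ∎

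The next lemma is the main step. Its proof occupies Sections 3.2–3.4.

**Lemma 3.4.** *If $S$ has load at most $K>0$, then $S\cup D$ has load at most $K/2$ for some union $D$ of $256$ independent sets.*

### 3.2 Partial Use of Elements and Covers of the Price Space

We first recall how to use only a prescribed amount of an element's value. For a polymatroid function $F$ and $a\in\mathbb R_+^V$, put
$$\varphi_a(A)=F(A)+a(V\setminus A),\qquad F[a]=\min_A\varphi_a(A),\qquad \operatorname{res}_F(e,a)=\min_{A\ni e}\varphi_a(A)-F[a].$$
The following properties are standard, and we include the short proof.

**Lemma 3.5.** *For $a,a'\in\mathbb R_+^V$, $e\in V$, $t\ge0$ and $Y\subseteq V$:*

1. $0\le F[a]\le\min\{a(V),\,F(\operatorname{supp}a)\}$.
2. $F[a+t\mathbf 1_e]-F[a]=\min\{t,\operatorname{res}_F(e,a)\}$.
3. *If $a\le a'$, then* $\operatorname{res}_F(e,a')\le\operatorname{res}_F(e,a)$.
4. $F(Y)\le a(V)+\sum_{e\in Y}\operatorname{res}_F(e,a)$.

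*Proof.* For part 1, take $A=\emptyset$ and $A=\operatorname{supp}a$.

For part 2, increasing $a_e$ by $t$ raises $\varphi_a(A)$ by $t$ if $e\notin A$, and otherwise leaves it unchanged. If some minimizer contains $e$, both sides are zero. If none does, the new minimum is $F[a]+\min\{t,\operatorname{res}_F(e,a)\}$.

For part 3, submodularity and $a\le a'$ give
$$\varphi_{a'}(A\cup A')+\varphi_a(A\cap A')\le\varphi_a(A)+\varphi_{a'}(A').$$
Let $A$ minimize $\varphi_a$ among sets containing $e$, and let $A'$ minimize $\varphi_{a'}$. The claim follows.

For part 4, the same inequality with $a'=a$ gives $\varphi_a(A\cup A')\le\varphi_a(A)+\varphi_a(A')-F[a]$. For each $e\in Y$, choose $A_e$ minimizing $\varphi_a$ among sets containing $e$. If $Y\ne\emptyset$, induction yields
$$F(Y)\le\varphi_a\Big(\bigcup_{e\in Y}A_e\Big)\le F[a]+\sum_{e\in Y}\operatorname{res}_F(e,a).$$
Now apply part 1. The case $Y=\emptyset$ is trivial. ∎

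The second tool provides the cells.

**Lemma 3.6.** *Let $X\subseteq\mathbb R^V$ be the union of a finite family $\mathcal P$ of rational polytopes, and let $d(x)=\min\{\dim P:x\in P\in\mathcal P\}$. For every positive integer $H$ and every $\varepsilon>0$, there are finite families $\mathcal U_1,\dots,\mathcal U_H$ of compact subsets of $X$ with the following properties. Every member has diameter at most $\varepsilon$, and the members of each family are pairwise disjoint. Moreover, for every $x\in X$:*

- *(a) all but at most $d(x)$ of the families have a member containing $x$;*
- *(b) if $x\in U\in\mathcal U_t$, then at most $2d(x)$ members of the families $\mathcal U_1,\dots,\mathcal U_{t-1}$ meet $U$ without containing $x$.*

*Proof.* We construct successively finer Voronoi diagrams with generic weights, and then shrink their cells.

At stage $t$, choose $\alpha_t>0$ and a finite set $Y_t\subseteq\mathbb Q^V$ within distance $\alpha_t$ of every point of $X$. Choose weights $\theta_{t,y}\in(0,\alpha_t^2)$ for $y\in Y_t$, so that $1$ and all weights chosen so far are linearly independent over $\mathbb Q$. Define
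$$C_{t,y}=\{x\in X:\ y\text{ minimizes }\|x-y\|^2-\theta_{t,y}\text{ over }Y_t\}.$$
These compact sets cover $X$, and $C_{t,y}$ lies within distance $\sqrt2\,\alpha_t$ of $y$. Take $\alpha_t$ small enough that their diameters are at most $\varepsilon$, and at most a Lebesgue number of the family consisting of $\mathcal P$ and all earlier sets $C_{s,y}$.

Let $n_t(x)\ge1$ count the $y$ with $x\in C_{t,y}$. We claim that
$$\sum_t\big(n_t(x)-1\big)\le\dim P\qquad\text{whenever }x\in P\in\mathcal P. \tag{2}$$
For each $t$, fix one minimizer $y_t$ at $x$. Each other minimizer $y$ gives an equation $\ell_{t,y}(x)=\theta_{t,y}-\theta_{t,y_t}$, where $\ell_{t,y}$ is an affine function with rational coefficients. Suppose there were more than $\dim P$ such equations. Then a nontrivial rational combination of the $\ell_{t,y}$ would be a rational constant on $P$. This contradicts the independence of the weights, and proves (2).

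Let $W_t$ be the compact set $\{x:n_t(x)\ge2\}$, and let $\lambda$ be a Lebesgue number of $\mathcal P\cup\{W_1,\dots,W_H\}$. Let $\mathcal U_t$ consist of the nonempty sets
$$U_{t,y}=\{x\in C_{t,y}:\operatorname{dist}(x,W_t)\ge\lambda/3\},$$
where the distance to the empty set is infinite. These sets are compact and pairwise disjoint.

Fix $x\in P\in\mathcal P$ with $\dim P=d(x)$. If $\mathcal U_t$ misses $x$, then the ball of radius $\lambda/3$ around $x$ meets $W_t$. So all these sets $W_t$ have a common point in $P$, and (2) gives (a).

For (b), consider the earlier sets $C_{s,y}$ that meet $U$. By the choice of $\alpha_t$, they have a common point in $P$. By (2), there are at most $t-1+d(x)$ of them. By (a), at least $t-1-d(x)$ earlier members contain $x$. Subtracting gives (b). ∎

### 3.3 A Semicontinuous Greedy Choice

Our price space is
$$X=\{x\in[0,1]^V:\ \{x>\tau\}\text{ is a flat of }\mathcal N\text{ for every }\tau\ge0\}.$$
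In the fair division application, this is just a price in $[0,1]$ for each good.

The set $X$ is the union of the simplices $\operatorname{conv}\{0,\mathbf 1_{G_1},\dots,\mathbf 1_{G_t}\}$, over all chains $G_1\subsetneq\dots\subsetneq G_t$ of nonempty flats. Ranks increase strictly along such a chain. Using the chain of level sets of $x$, we see that Lemma 3.6 applies with
$$d(x)\le r(\operatorname{supp}x).$$

**Lemma 3.7.** *Suppose $S$ has load at most $K>0$, and let $\eta>0$. One can assign a set $D(x)\subseteq V$ to each $x\in X$ so that:*

1. *$D(x)$ is a union of $256$ independent sets;*
2. *$\{x:e\in D(x)\}$ is closed for every $e\in V$;*
3. $\widehat\rho_{S\cup D(x)}(x)\le0.46\,K\,\widehat r(x)+\eta$.

We describe the construction, establish three claims, and then prove the lemma.

**Bands.** Put $\kappa=K/30$, $\tau_j=2^{-j}$ and $\delta_j=\kappa\tau_j$. Choose $J\ge1$ with $\tau_J(Z+\kappa\,r(V))\le\eta$. For $x\in X$ and $j\in[J]$, define the gain of a set $A$ in *band $j$* by
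$$F_x^j(A)=\int_{\tau_j}^{\tau_{j-1}}\Big(\rho_S(\{x>\tau\})-\rho_{S\cup A}(\{x>\tau\})\Big)\,d\tau .$$
With $G=\{x>\tau\}$, the integrand equals $\mathbb E\,f(A\mid S\cup(T\setminus G))$. So $F_x^j$ is a polymatroid function.

Let $\pi_j(x)=(x-\tau_j\mathbf 1)_+$, with the positive part taken coordinatewise. Then $\pi_j$ maps $X$ into $X$. For $i\le j$, the values $F_x^i(A)$ are Lipschitz functions of $\pi_j(x)$. Also, $\pi_i(x)$ is a $1$-Lipschitz function of $\pi_j(x)$.

**Tokens.** A *token of class $j$* consists of an element $e\in V$, a colour in $[256]$, and nonnegative amounts $\alpha_1,\dots,\alpha_j$ with sum $\delta_j$.

For a collection $B$ of tokens, let $a^i(B)\in\mathbb R_+^V$ record their total band-$i$ amount at each element. Put
$$\|B\|=\sum_{i=1}^Ja^i(B)(V),\qquad \Phi_x(B)=\sum_{i=1}^JF_x^i\big[a^i(B)\big].$$
By Lemma 3.5(2), adding the token $\omega$ described above increases $\Phi_x(B)$ by
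$$\Phi_x(\omega\mid B)=\sum_{i\le j}\min\big\{\alpha_i,\ \operatorname{res}_{F_x^i}(e,a^i(B))\big\}. \tag{3}$$
By Lemma 3.5(3), this quantity is nonincreasing in $B$.

**Cells.** For $j=1,\dots,J$ in turn, apply Lemma 3.6 with $H=257\,r(V)+1$ to obtain families $\mathcal U^j_1,\dots,\mathcal U^j_H$. Choose their diameter bound $\varepsilon_j$ small enough for the following two conditions.

- **(C1)** If $\|\pi_j(x)-\pi_j(x')\|\le\varepsilon_j$, then $|F_x^i(A)-F_{x'}^i(A)|\le\delta_j/(20J)$ for all $A$ and all $i\le j$.
- **(C2)** For all $i<j$ and all $t$, distinct members of $\mathcal U^i_t$ are at distance more than $2\varepsilon_j$.

A *cell of class $j$ and stage $t$* is a nonempty set $R=\pi_j^{-1}(U)\subseteq X$ with $U\in\mathcal U^j_t$. Cells are closed, and cells of the same class and stage are disjoint. By (C1), for any class-$j$ token $\omega$ and any $B$, the gain $\Phi_x(\omega\mid B)$ varies by at most $\delta_j/10$ over a class-$j$ cell.

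**The greedy rule.** Process the cells by increasing class, and within a class by increasing stage. For a cell $R$ of class $j$, let $B(R)$ be the collection of tokens assigned to earlier cells that meet $R$. If possible, assign to $R$ a class-$j$ token $\omega$ such that:

- **(T1)** its element is not spanned in $\mathcal N$ by the elements of the tokens in $B(R)$ of the same colour;
- **(T2)** $\Phi_x(\omega\mid B(R))\ge0.9\,\delta_j$ for every $x\in R$.

If there is no such token, call $R$ *blank*. Tokens of different cells are regarded as distinct.

Let $A(x)$ be the collection of tokens on the cells containing $x$, and let $D(x)$ be the set of their elements. For the three claims, fix $x\in X$.

**Claim 3.8.** *The set $D(x)$ is a union of $256$ independent sets, and $\Phi_x(A(x))\ge0.9\,\|A(x)\|$. For every $j\in[J]$, some blank cell $R_j$ of class $j$ contains $x$.*

*Proof.* Consider a token of $A(x)$ on a cell $R$. All earlier tokens of $A(x)$ belong to $B(R)$. By (T1), the tokens of $A(x)$ of any one colour therefore have distinct elements, and these form an independent set. By (T2) and the monotonicity of (3), adding the tokens in order gives the bound on $\Phi_x$.

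In particular, $A(x)$ has at most $256\,r(V)$ tokens. By Lemma 3.6(a), $x$ lies in at least $H-r(V)>256\,r(V)$ cells of each class. One of these is blank. ∎

Fix such cells $R_1,\dots,R_J$, and put
$$B=A(x)\cup B(R_1)\cup\dots\cup B(R_J).$$
We first show that the tokens of $B$ that are inactive at $x$ have a small total amount.

**Claim 3.9.** $\|B\|\le\|A(x)\|+0.2\,K\,\widehat r(x)$.

*Proof.* Let $d_i=r(\{x>\tau_i\})$, so that $d(\pi_i(x))\le d_i$. We count the class-$i$ tokens in $B\setminus A(x)$.

By Lemma 3.6(b), at most $2d_i$ of them belong to $B(R_i)$. The others come from cells meeting $\bigcup_{j>i}R_j$. Each set $\pi_i(R_j)$ with $j>i$ contains $\pi_i(x)$ and has diameter at most $\varepsilon_j$. By (C2), the union of these sets meets at most one member of each family $\mathcal U^i_t$. If that member does not contain $\pi_i(x)$, then no member of its family does. By Lemma 3.6(a), this occurs for at most $d_i$ families.

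Thus there are at most $3d_i$ such tokens. Since
$$\tau_id_i\le2\int_{\tau_{i+1}}^{\tau_i}r(\{x>\tau\})\,d\tau,$$
their total amount over all classes is at most $3\kappa\sum_i\tau_id_i\le6\kappa\,\widehat r(x)=0.2\,K\,\widehat r(x)$. ∎

Next we show that blank cells can occur only when $B$ accounts for most of the priced demand.

**Claim 3.10.** $\widehat\rho_S(x)\le1.25\,\|B\|+\eta$.

*Proof.* Let $Q_j$ be the set of elements that, for every colour, are spanned by the elements of the tokens in $B$ of that colour and of class at most $j$. Then $Q_1\subseteq\dots\subseteq Q_J$.

If $B$ has $s_j$ tokens of class at most $j$, then considering the least frequent colour gives $r(Q_j)\le s_j/256$. A class-$i$ token has amount $\kappa\tau_i$, and $\sum_{j\ge i}\tau_j\le2\tau_i$. Hence
$$\sum_j\tau_j\,r(Q_j)\le\frac{2\|B\|}{256\,\kappa}. \tag{4}$$

Write $\gamma_i(e)=\operatorname{res}_{F_x^i}(e,a^i(B))$. We claim that
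$$\sum_{i\le j}\gamma_i(e)<\delta_j\qquad\text{for }e\notin Q_j. \tag{5}$$
Otherwise, choose amounts $0\le\alpha_i\le\gamma_i(e)$ with sum $\delta_j$. Since $e\notin Q_j$, some colour makes the resulting token satisfy (T1) for $R_j$. Since $B(R_j)\subseteq B$, Lemma 3.5(3) and equation (3) show that its gain over $B(R_j)$ at $x$ is $\delta_j$. Its gain is then at least $0.9\,\delta_j$ throughout $R_j$. This contradicts the fact that $R_j$ is blank.

We now bound the demand in each band. For all sets $A$ and $G$, we have $\rho_A(G)\le Z-f(A)$. Consequently, for every $G$,
$$\mathbb E\,\rho_{S\cup(T\setminus Q_j)}(G)\le\rho_S(Q_j)\le K\,r(Q_j).$$
Band $j$ has width $\tau_j$. Using the definition of $F^j_x$ and then Lemma 3.5(4), we obtain
$$\begin{aligned}
\int_{\tau_j}^{\tau_{j-1}}\rho_S(\{x>\tau\})\,d\tau
&\le\mathbb E\,F_x^j(T\setminus Q_j)+K\tau_j\,r(Q_j)\\
&\le a^j(B)(V)+\sum_{e\notin Q_j}p_e\gamma_j(e)+K\tau_j\,r(Q_j).
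\end{aligned} \tag{6}$$

To sum the middle terms, let $j(e)$ be the largest $j$ with $e\notin Q_j$. Elements of $Q_1$ contribute nothing. By (5), any other element contributes at most $p_e\delta_{j(e)}$ over all bands. The elements with $j(e)=j<J$ lie in $Q_{j+1}$, and $p(Q_{j+1})\le r(Q_{j+1})$ by (1). Since $\delta_j=2\kappa\tau_{j+1}$,
$$\sum_j\sum_{e\notin Q_j}p_e\gamma_j(e)\le2\kappa\sum_j\tau_j\,r(Q_j)+\delta_J\,r(V).$$

The interval $[0,\tau_J]$ contributes at most $\tau_JZ$ to $\widehat\rho_S(x)$. Summing (6), and applying (4) with $K=30\kappa$, gives
$$\widehat\rho_S(x)\le\|B\|+32\kappa\cdot\frac{2\|B\|}{256\,\kappa}+\tau_J\big(Z+\kappa\,r(V)\big)\le1.25\,\|B\|+\eta. \qquad ∎$$

*Proof of Lemma 3.7.* Part 1 is in Claim 3.8. Part 2 holds because there are finitely many cells, all closed.

For part 3, Lemma 3.5(1) and Claims 3.8–3.10 give
$$\begin{aligned}
\widehat\rho_S(x)-\widehat\rho_{S\cup D(x)}(x)
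&\ge\sum_jF_x^j(D(x))\ \ge\ \Phi_x(A(x))\ \ge\ 0.9\,\|A(x)\|\\
&\ge0.72\big(\widehat\rho_S(x)-\eta\big)-0.18\,K\,\widehat r(x).
\end{aligned}$$
The load assumption implies $\widehat\rho_S(x)\le K\,\widehat r(x)$. Therefore
$$\widehat\rho_{S\cup D(x)}(x)\le0.28\,\widehat\rho_S(x)+0.18\,K\,\widehat r(x)+\eta\le0.46\,K\,\widehat r(x)+\eta. \qquad ∎$$

### 3.4 Completing the Proofs

*Proof of Lemma 3.4.* Apply Lemma 3.7 with $\eta=0.04K/|V|$. Let $\Delta=\{w\in\mathbb R_+^V:w(V)=1\}$. For $w\in\Delta$, define $\bar w$ by
$$\bar w_e=\max_{I\text{ spanning }e}\ \min_{e'\in I}w_{e'} .$$
The sets $I$ here are nonempty because $\mathcal N$ has no loops. The map $w\mapsto\bar w$ is continuous, and $\{\bar w>\tau\}$ is the span of $\{w>\tau\}$. Thus $\bar w\in X$, $\bar w\ge w$, and
$$\widehat r(\bar w)=\widehat r(w)\ge\max_ew_e\ge1/|V|.$$

For $w,u\in\Delta$, put
$$\Psi(w,u)=\widehat\rho_{S\cup D(\bar w)}(u)-\tfrac K2\,\widehat r(u).$$
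We check the three hypotheses of Ky Fan's inequality.

- The function $\Psi$ is concave in $u$, because $\rho_{S\cup D(\bar w)}$ is supermodular and $r$ is submodular.
- By Lemma 3.7(2), every $w'$ sufficiently close to $w$ satisfies $D(\bar w')\subseteq D(\bar w)$. Then $\Psi(w',u)\ge\Psi(w,u)$, so $\Psi$ is lower semicontinuous in $w$.
- By $w\le\bar w$ and Lemma 3.7(3), we have $\Psi(w,w)\le-0.04\,K\,\widehat r(w)+\eta\le0$.

Hence some $w^*$ satisfies $\Psi(w^*,u)\le0$ for all $u\in\Delta$. Let $D=D(\overline{w^*})$. Taking $u=\mathbf 1_G/|G|$ for nonempty $G$ gives $\rho_{S\cup D}(G)\le\frac K2r(G)$. ∎

*Proof of Theorem 3.2.* The empty set has load at most $k$. Applying Lemma 3.3 directly gives the bound $k$. Alternatively, apply Lemma 3.4 a total of $\lceil\log k\rceil$ times to reach load at most one. Lemma 3.3 then finishes with one more independent set. ∎

*Proof of Theorem 3.1.* Let $V=[n]\times[m]$. For $A\subseteq V$, let $A_i=\{g:(i,g)\in A\}$. As in [KKM23], we cap each valuation at the agent's share:
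$$f(A)=\sum_i\min\{v_i(A_i),\ \mathsf{APS}_i\}.$$
Each share is the value of a bundle, hence an integer. So $f$ is an integer polymatroid function with singleton values at most $k$, and $f(V)=\sum_i\mathsf{APS}_i$.

Let $\mathcal N$ be the partition matroid that allows one pair for each good. Let $T=\{(i,g):g\in T_i\}$, where $T_i$ is the random bundle defining $\mathsf{APS}_i$. Then $f(T)=f(V)$ always. The expected number of pairs of $T$ involving a given good is at most $\sum_ib_i=1$, which proves (1).

Theorem 3.2 gives a set $S$ with $f(S)=f(V)$. The bundles $S_i$ meet all the shares, and each independent set uses each good at most once. ∎

## 4 Coverage Valuations

We now show that the logarithmic dependence on $k$ is necessary, up to a factor $O((\log\log k)^2)$.

**Theorem 4.1.** *Let $L\ge1$ be an integer and let $n=2^L$. There is an instance with $n$ equally entitled agents, $m=n^n$ goods, and coverage valuations with marginals at most $2^{2nL^2}$, in which every multi-allocation meeting all maximin shares has multiplicity at least $n/2$. Consequently, for $k\ge16$,*
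$$\chi(k)\ge\frac{\log k}{8(\log\log k)^2}.$$

**Proof Idea.** The goods form the grid $[n]^n$, and agent $i$ partitions them by their $i$-th coordinate. This grid also underlies the XOS example of [ABE+25], where an agent must receive an entire slice. Our coverage valuations allow her to combine goods from different slices, so a different argument is needed.

We view the goods as the strategy profiles of an $n$-player game, in which player $i$ wins if the profile belongs to her bundle. The coverage constraints give her a response that wins with probability at least $1/2$ against any distribution. At a Nash equilibrium, all players achieve this simultaneously.

*Proof.* For a good $x\in[n]^n$, let $x[i\to a]$ be the good obtained by changing its $i$-th coordinate to $a$.

**Construction.** The universe of agent $i$ consists of all tuples $(x^1,\dots,x^L,\phi)$, where $x^1,\dots,x^L\in[n]^n$ and $\phi:[n]\to[L]$. Such a tuple is covered by exactly the $n$ goods
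$$x^{\phi(a)}[i\to a],\qquad a\in[n].$$
The universe has size $n^{nL}L^n\le2^{2nL^2}$, which bounds all marginals. Each of the $n$ slices $\{x:x_i=a\}$ covers the whole universe. Hence $\mathsf{MMS}_i$ equals the size of the universe.

**Bundles that meet the share.** Suppose $v_i(A_i)\ge\mathsf{MMS}_i$. Then
$$\text{for all }x^1,\dots,x^L\text{ there is an }a\text{ such that }x^\ell[i\to a]\in A_i\text{ for every }\ell\in[L]. \tag{7}$$
Indeed, if (7) failed for $x^1,\dots,x^L$, we could choose $\phi(a)$ with $x^{\phi(a)}[i\to a]\notin A_i$ for every $a$. The tuple $(x^1,\dots,x^L,\phi)$ would then be uncovered.

**The game.** Let $(A_1,\dots,A_n)$ meet all maximin shares. Player $i$ chooses $x_i\in[n]$ and receives payoff one if $x\in A_i$, and zero otherwise. This finite game has a mixed Nash equilibrium [Nas51]. Let $\mu$ be the resulting distribution on goods, and put
$$q_{i,a}=\Pr_{x\sim\mu}\big[x[i\to a]\in A_i\big].$$
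Draw $x^1,\dots,x^L$ independently from $\mu$. By (7) and a union bound, $\sum_aq_{i,a}^L\ge1$. Therefore $\max_aq_{i,a}\ge n^{-1/L}=1/2$.

At equilibrium, player $i$ earns at least the payoff of every pure deviation, so $\mu(A_i)\ge1/2$. A good drawn from $\mu$ thus lies in at least $n/2$ bundles in expectation. Some good attains this number.

**The bound on $\chi(k)$.** Given $k\ge16$, take the largest $L\ge1$ with $2^{L+1}L^2\le\log k$. The instance then has marginals in $\{0,\dots,k\}$, and $L+1\le\log\log k$. By maximality, $2^{L+2}(L+1)^2>\log k$. Since $\mathsf{APS}_i\ge\mathsf{MMS}_i$,
$$\chi(k)\ge2^{L-1}>\frac{\log k}{8(L+1)^2}\ge\frac{\log k}{8(\log\log k)^2}. \qquad ∎$$

**Remark 4.2.** In these instances, $n/2=\Omega(\log m/\log\log m)$. Thus the bound of [ABE+25] for all monotone valuations cannot be improved by more than a constant factor, even for coverage valuations.

## 5 Ternary Marginals and Binary XOS Valuations

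We close by locating the two other classes studied in [KKM23].

**Proposition 5.1.** *For submodular valuations with marginals in $\{0,\frac12,1\}$, multiplicity two always suffices to meet every APS, and is sometimes necessary. That is, $\chi(2)=2$.*

*Proof.* After doubling all values, the upper bound is Theorem 3.1.

For the lower bound, we use the example of [GHS+18]. There are two equally entitled agents, and the goods are the points of $[2]^2$. Agent $i$ values a single good at $2$. She values a pair at $4$ if its goods have the same $i$-th coordinate, and at $3$ otherwise. All larger sets are worth $4$.

These valuations are submodular with marginals in $\{0,1,2\}$, and both maximin shares are $4$. To reach value $4$, the first agent needs a row and the second needs a column. Every row meets every column. ∎

**Remark 5.2.** Submodularity cannot be weakened to XOS in Theorem 3.1, even for $k=1$. The example of [ABE+25] has goods $[n]^n$ and valuations $v_i(A)=\max_a|A\cap\{x:x_i=a\}|$, which are XOS with binary marginals. Each agent needs an entire slice, and the $n$ chosen slices have a common good.

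## 6 Conclusion

For submodular valuations, the exact APS guarantee of the binary case degrades slowly as marginal values are added. With marginals in $\{0,\dots,k\}$, the worst-case number of copies of each good lies between $\Omega(\log k/(\log\log k)^2)$ and $O(\log k)$, whatever the size of the instance.

Three questions remain. The first is to close the gap between these bounds. The second is to find a multi-allocation of multiplicity $O(\log k)$ in polynomial time. The third is whether copies can be traded for entitlement: is there always a disjoint allocation that gives each agent $i$ her APS at entitlement $b_i/(C\log k)$, for an absolute constant $C$ and all $k\ge2$?
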